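# An $\Omega(\sqrt{Kn\log n}/\epsilon^2)$ Lower Bound for High-Dimensional Decentralized Nonconvex Finite-Sum Optimization with One Gradient per Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest methods for nonconvex finite sums differentiate each drawn sample at two points, even when they also keep a table of past gradients. We show that no amount of storage can replace the second evaluation. Consider $K$ workers, each holding $n$ losses that are $L$-smooth, with initial gap $\Delta$. A query names a worker and a point, and the worker then evaluates one uniformly random local sample. For large $n$, $L\Delta/\epsilon^2\ge\sqrt{Kn}$, and sufficiently high dimension, every randomized method needs $\Omega(\sqrt{Kn\log n}\,L\Delta/\epsilon^2)$ queries to find an $\epsilon$-stationary point. This holds even if sample identities are revealed and memory and communication are free. For small $\epsilon$, it exceeds the cost with two evaluations per sample by a factor of order $\sqrt{\log n}$. We also give a method that matches the bound up to an absolute constant when $K\le n$ and $L\Delta/\epsilon^2\ge\sqrt{Kn\log(Kn)}$.

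## Introduction

Decentralized training lets a network of workers fit one model to data that stay where they are stored. We study the problem

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K\frac1n\sum_{i=1}^n f_i^{(k)}(x).\tag{1}$$

Worker $k$ holds the smooth, possibly nonconvex losses $f_1^{(k)},\dots,f_n^{(k)}$. The goal is a point with $\|\nabla F(x)\|\le\epsilon$. We write $N=Kn$ and $T=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap.

Variance reduction solves (1) with $O(N+\sqrt N\,T)$ gradients (Fang et al. 2018), also over networks (Li, Li, and Chi 2022; Luo and Ye 2022). These methods periodically visit every sample. The EDSGD method of Zhan, Wu, and Gao (2022) uses only random local minibatches. Its estimator, taken from ZeroSARAH (Li and Richtárik 2021), needs two resources that stochastic gradient descent does not: a table of old gradients, and a second evaluation of each drawn sample at the previous iterate.

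Both resources supply an earlier gradient of the sample just drawn, so one might expect a good enough use of the table to make the second evaluation redundant. The published bounds known to us leave this open. With one evaluation per sample, SAGA has leading term $N^{2/3}T$ (Reddi et al. 2016). The best lower bound, $\Omega(\sqrt N\,T)$ (Peng, Tang, and Jia 2026), does not distinguish one evaluation from two.

| | Result | Leading term as $\epsilon\to0$ | Access to samples |
|---|---|---|---|
| Upper | DEAREST (Luo and Ye 2022) | $\sqrt N\,T$ | two points, full passes |
| | ZeroSARAH (Li and Richtárik 2021) | $\sqrt N\,T$ | random, two points |
| | SAGA (Reddi et al. 2016) | $N^{2/3}T$ | random, one point |
| | Theorem 2 | $\sqrt{N\log N}\,T$ | random, one point |
| Lower | Peng, Tang, and Jia (2026) | $\sqrt N\,T$ | unrestricted |
| | **Theorem 1** | $\sqrt{N\log n}\,T$ | random, one point |

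Table 1: Sample complexities, omitting initialization. The lower bounds require many samples and high dimension.

Our contributions are as follows.

- We prove the lower bound $\Omega(\sqrt{N\log n}\,T)$ for all methods that use one gradient per random sample, for large $n$, $T\ge\sqrt N$, and high dimension. This is the main result.
- We show that the bound is sharp, including the power of the logarithm, when also $K\le n$ and $T\ge\sqrt{N\log N}$.
- We introduce a hard instance that uses no zero-chain. Its stationary points must contain estimates of a hidden signal at many locations. The estimates are stored as tensor powers, so that the losses can check them while revealing very little about the signal.

## Related Works

DSGD (Lian et al. 2017) and GT-SAGA (Xin, Khan, and Kar 2022b) evaluate each drawn sample once. DGET (Sun, Lu, and Hong 2020), GT-SARAH (Xin, Khan, and Kar 2022a), and EDSGD use the two-point recursion of SARAH (Nguyen et al. 2017). SILAGE (Sokolov, Condat, and Richtárik 2026) shrinks the table needed to avoid full passes, and it also uses two points.

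Lower bounds for stationarity usually rely on zero-chains (Carmon et al. 2020; Fang et al. 2018; Zhou and Gu 2019). Arjevani et al. (2023) make the number of evaluations per sample a parameter of the oracle, but their bounds do not depend on it. For $K=1$, our oracle appears in Defazio, Caetano, and Domke (2014). Arjevani (2017) studies a weaker oracle that hides the sample index.

The closest work is Peng, Tang, and Jia (2026). As they do, we spread a hidden vector over all samples under large noise. Our logarithmic perturbation is of the kind used for two-dimensional spin systems (McBryan and Spencer 1977), and our tensor operator is a normalized bosonic creation operator. The matching method borrows its anchor from SAGA (Defazio, Bach, and Lacoste-Julien 2014), normalized steps from SPIDER (Fang et al. 2018), and nested time scales from Zhou, Xu, and Gu (2018).

## Decentralized Optimization with One Gradient per Sample

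A **one-gradient method** makes queries in sequence. For each query it chooses a worker $k$ and a point $x$, as measurable functions of a random seed and all earlier answers. The worker then draws $i$ uniformly from $[n]$, independently of the past, and returns

$$\big(i,\ f_i^{(k)}(x),\ \nabla f_i^{(k)}(x)\big).$$

At the end the method outputs any point $\hat x$. Memory, computation, and communication are unrestricted.

**Assumption 1.** *Every $\nabla f_i^{(k)}$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Theorem 1.** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $K\ge1$, and $T\ge\sqrt{Kn}$. There is a finite dimension $d$ such that, for every one-gradient method making at most $c\sqrt{Kn\log n}\,T$ queries, some instance on $\mathbb R^d$ satisfying Assumption 1 has*

$$\Pr\big(\|\nabla F(\hat x)\|>\epsilon\big)\ge 9/10 .$$

Algorithm 1 is the matching method. Number all samples by $[N]$. Querying a uniformly random worker gives a uniform draw from $[N]$. Let $h\ge0$ be the largest integer with $256h4^h\le N$, and put $\tau=2^h$ and $b=\lfloor N/\tau\rfloor$.

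The method runs in epochs with local times $0\le t<\tau$, and we set $x_t=x_0$ for $-\tau\le t<0$. A *block* is an integer interval $I=[a2^j,(a+1)2^j)$. Its *parent* $I'$ is the block of length $2^{j+1}$ with index $\lfloor a/2\rfloor-1$.

**Algorithm 1: Multiscale collision method**

Start at $0$. Draw until every sample has appeared, and store $g_i=\nabla f_i(0)$. Then repeat the following epoch.

1. Draw $i_1,\dots,i_N$ at $x_0$, and set $u=\frac1N\sum_ig_i+\frac1N\sum_{a}(\nabla f_{i_a}(x_0)-g_{i_a})$. Overwrite the table entries that were drawn.
2. At each time $-\tau\le t<\tau$, make a Poisson$(b)$ number of draws at $x_t$. Store each with an independent label $l\ge1$, chosen with probability $2^{-l}$. Let $\pi(i,l,t)$ count these draws.
3. At each time $t\ge0$, also make $b$ draws at $x_t$, called *probes*. The $l$-th probe of sample $i$ in the epoch, made at time $t$, is denoted $(i,l,t)$.
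4. For blocks of negative times put $u_I=u$. When a block $I\subset[0,\tau)$ of length less than $\tau$ ends, put
$$u_I=u_{I'}+\frac1{b|I|}\sum_{\text{probes }(i,l,t),\ t\in I}\ \frac{N2^l}{b|I'|}\sum_{t'\in I'}\pi(i,l,t')\big(\nabla f_i(x_t)-\nabla f_i(x_{t'})\big).\tag{2}$$
5. With $v_0=u$ and $v_t=u_{\{t\}}$ for $t\ge1$, set $x_{t+1}=x_t-\eta v_t/\|v_t\|$. Do not move if $v_t=0$.

**Theorem 2.** *Under Assumption 1 with $N\ge2$, run Algorithm 1 with $\eta=\epsilon/(13L)$ for $\lceil26T\rceil$ iterations. A uniformly random iterate $\hat x$ satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. The expected number of queries is*

$$O\big(N\log N+\sqrt{N\log N}\,T\big).$$

*On a connected undirected network with a shared seed, each iteration takes $O(\mathrm{diameter})$ communication rounds.*

**Remark 1.** (Sample complexity) Stop a method after four times its expected number of queries. By Markov's inequality, Theorem 1 with accuracy $4\epsilon$ then applies to guarantees in expectation. Hence, for large $n\ge K$ and $T\ge\sqrt{N\log N}$, the dimension-free minimax complexity is

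$$\Theta\big(\sqrt{Kn\log n}\;L\Delta/\epsilon^2\big).$$

**Remark 2.** (Separation) If each draw may be evaluated at two points, replace steps 2–4 by the SARAH recursion with $\tau=b=\lfloor\sqrt N\rfloor$. Its variance over an epoch is at most $L^2\eta^2$, so the proof of Theorem 2 gives $O(N\log N+\sqrt N\,T)$. Thus, in the regime of Remark 1, the second evaluation in ZeroSARAH and EDSGD cannot be removed without loss.

**Remark 3.** (Scope) Theorem 1 allows any topology and different iterates on different workers. Minibatches of size at most $n/2$ drawn without replacement are covered up to a constant factor, by discarding repeats. The theorem does not cover methods that choose the point after seeing the sample index. The constant $n_0$ is very large, and $d$ is exponential in a power of $n$.

## Theoretical Analysis

The hard instance has a clock $t$ and a vector $w$ that is pulled toward a hidden signal $\mu(t)$. As the clock advances, $w$ is copied into a sequence of registers. Wrong registers store energy, and this energy drives the clock forward. A stationary point must therefore contain estimates of much of the signal.

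The noise is arranged so that useful information comes mainly from drawing the same sample at two nearby clock values. The variance of the signal is spread over order $\log n$ scales, and this produces the logarithm.

Below, $c$ and $C$ are positive absolute constants, and $n$ is large. Put

$$r=\lfloor n^{1/200}\rfloor,\quad J=\ln r,\quad m=r^3,\quad p=r^{32},\quad \Lambda=\sqrt n\,r^{-17},\quad R=\sqrt n\,r^{-4}.$$

Then $\Lambda\ge p^2$ and $\sqrt p/R\le r^{-4}$. Let $S$ be a positive multiple of $8r^{10}$. The integer $D$ is chosen last and is as large as needed.

### The hard objective

All functions are $S$-periodic in $t\in\mathbb R$, and clock distances are measured on $\mathbb R/S\mathbb Z$. *Step* $s$ is the interval $[s,s+1)$. The $S$ steps are grouped into $H=S/m$ *windows* of $m$ consecutive steps.

Fix the following smooth functions. Their first two derivatives have dimension-free bounds.

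- For $j=1,\dots,5$, $\sigma_j$ is nondecreasing, equals $0$ on $(-\infty,(j-1)/5]$, and equals $1$ on $[j/5,\infty)$. In step $s$ we write $\sigma_j$ for $\sigma_j(t-s)$. The $j$-th fifth of a step is called *stage* $j$.
- $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. We write $\chi_\ell(w)=\chi(\|w\|/\ell)$.
- $\kappa$ satisfies $0\le\kappa(u)\le u$ for $u\ge0$, and $\kappa(u)=1/128$ for $u\ge1/64$.
- $\rho$ is a radial map with nondecreasing radial profile. It is the identity on the ball of radius $4$ and takes values in the ball of radius $5$.

A sequence $(v_s)$ is interpolated by $v(t)=(1-\sigma_1)v_{s-1}+\sigma_1v_s$ in step $s$.

**The signal.** Let

$$\varphi(u)=\big(1-\ln(1+|u|)/J\big)_+ .$$

This function is even, continuous, convex on $[0,\infty)$, and zero for $|u|\ge r-1$. By Pólya's criterion it is positive definite. Let $\Gamma$ be the symmetric square root of the $m\times m$ matrix $(\varphi(s-s'))$.

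The *basic vectors* are independent $\mathcal N(0,I_D/D)$ vectors

$$\theta_s^{(k)},\qquad \zeta_{i,s}^{(k)},\qquad\omega_{i,s}^{(k)},\qquad\xi_{i,j,z}^{(k)},\qquad\xi_{i,j,z}'^{(k)},$$

where $3\le j\le10$ and $z\in r^j\mathbb Z/S\mathbb Z$. For a step $s$ in window $B$, put

$$\nu_s^{(k)}=\sum_{s'\in B}\Gamma_{ss'}\theta^{(k)}_{s'},\qquad \mu_s=\frac1{\sqrt K}\sum_k\nu_s^{(k)}.$$

A realization is *regular* if the Gram matrix of all basic vectors is within $r^{-4}$ of the identity in operator norm. The probability of this tends to one as $D\to\infty$. Regularity gives $|\|\mu_s\|^2-1|\le r^{-4}$.

**The registers.** Let $V=\mathbb R^{D+1}$, with $\mathbb R^D$ as its first $D$ coordinates. For $\theta\in V$, let $I_\theta:V^{\otimes(p-1)}\to V^{\otimes p}$ be the average of the $p$ maps that insert $\theta$ into one slot. Then $\|I_\theta\|\le\|\theta\|$. On $\mathcal Y=V^{\otimes p}\oplus V^{\otimes(p-1)}$ define a decoder $\Psi:\mathcal Y\to V$ by

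$$\langle\theta,\Psi(y^+,y^-)\rangle=\langle y^+,I_\theta y^-\rangle .$$

It is bilinear of norm at most one, so it is $5$-Lipschitz on the ball of radius $5$. For $w\in\mathbb R^D$ put

$$\hat w=\frac{(w,1)}{\sqrt{1+\|w\|^2}},\qquad \phi(w)=\big(\hat w^{\otimes p},\hat w^{\otimes(p-1)}\big).$$

The map $w\mapsto\hat w$ is $1$-Lipschitz, $\|\phi(w)\|=\sqrt2$, and $\Psi(\phi(w))=\hat w$.

The optimization variable is $x=(t,w,y_0,\dots,y_{S-1})$, with $y_s\in\mathcal Y$. Write

$$\rho(y_s)=(y_s^+,y_s^-),\qquad a_s=\Psi(\rho(y_s)),\qquad\tilde\mu_s=(\mu_s,1)/\sqrt2,$$

and define

$$P_s=13\big(\|\rho(y_s)-\sigma_2\phi(w)\|-5(1-\sigma_2)\big)_+^2,\qquad G_s=\tfrac12\|\hat w-a_s\|^2,\qquad E_s=\tfrac1{16}\|a_s-\tilde\mu_s\|^2 .$$

Let $\bar E_B=\frac1m\sum_{s\in B}E_s$. Window $B$ is *solved* at $x$ if $\bar E_B\le1/64$.

If $B$ has last step $e$, then for $t$ in $B$ and $s\in B$ put

$$d_B(t)=\sigma_5(t-e),\qquad\gamma_s(t)=\sigma_4(t-s)-d_B(t).$$

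Outside $B$, let $\gamma_s=0$, and let $d_B$ decrease smoothly from $1$ to $0$ around the circle. On that arc we require $|d_B'|,|d_B''|\le C/S$. We also require $d_B'\le-1/S$ at distance more than $1$ from $B$.

For $t$ in step $s$, the *ideal objective* is

$$\begin{aligned}F^\circ(x)={}&\tfrac12\|w\|^2-\chi_m(w)\langle\mu(t),w\rangle+\tfrac12\|\mu(t)\|^2+\sum_{s'}(\|y_{s'}\|-3)_+^2\\&+(1-\sigma_3)P_s+(\sigma_3-\sigma_4)G_s+\sum_{s'}\gamma_{s'}(t)E_{s'}+m\sum_Bd_B(t)\kappa(\bar E_B).\end{aligned}\tag{3}$$

Since $P_s\equiv0$ when $\sigma_2=0$, the pieces join smoothly between steps. We call the last sum the *storage term*.

**Lemma 1.** *There is an absolute $c_0>0$ such that every regular realization satisfies the following. We have $F^\circ\ge0$ and $F^\circ(0)\le S$. If at least half of the windows are unsolved at $x$, then $\|\nabla F^\circ(x)\|\ge2c_0$.*

*Proof.* The first three terms of (3) have a nonnegative sum, and all other terms are nonnegative. Also $F^\circ(0)\le1+S/64\le S$.

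Let $g=\|\nabla F^\circ(x)\|$, and assume $g\le1$. At most two windows are within distance $1$ of $t$. So the storage terms of the windows not containing $t$ contribute at most

$$-\Big(\frac H2-2\Big)\frac{m}{128S}\le-\frac1{512}$$

to $\partial_tF^\circ$. We bound the remaining contribution in each stage.

*Stage 1.* Only the first two terms involve $w$. The $w$-gradient of the second has norm at most $C$, so $\|w\|\le C<m$. Hence $\chi_m=1$ near $w$, and $\|w-\mu(t)\|\le g$. The contribution is $\langle\mu'(t),\mu(t)-w\rangle\le Cg$.

*Stage 2.* The register $y_s$ occurs only in $P_s+(\|y_s\|-3)_+^2$. If $\|y_s\|\ge3$, both terms have nonnegative radial derivative, because $\|\phi(w)\|<3$. Thus $2(\|y_s\|-3)\le g$, and $\rho$ is the identity near $y_s$. The gradients of the two terms have nonnegative inner product, so $\|\nabla_{y_s}P_s\|\le g$. Direct differentiation gives

$$|\partial P_s/\partial\sigma_2|\le(5+\sqrt2)\|\nabla_{y_s}P_s\|.$$

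The contribution is therefore at most $Cg$.

*Stage 3.* Here $P_s=13\|\rho(y_s)-\phi(w)\|^2\ge G_s$, by the Lipschitz bound on $\Psi$. The contribution is $\sigma_3'(G_s-P_s)\le0$.

*Stage 4.* The vector $w$ occurs in the first two terms and in $(1-\sigma_4)G_s$. We have $\|\nabla_wG_s\|\le\|\hat w-a_s\|\le C$. As in stage 1, $\chi_m=1$ near $w$, and so $\|w-\mu_s\|\le\|\hat w-a_s\|+g$. Since $\|\hat\mu_s-\tilde\mu_s\|\le r^{-4}$,

$$\|a_s-\tilde\mu_s\|\le2\|\hat w-a_s\|+g+r^{-4}.$$

Hence $E_s\le G_s+(g+r^{-4})^2/8$. The contribution $\sigma_4'(E_s-G_s)$ is at most $C(g+r^{-4})$.

*Stage 5.* The contribution is zero unless $s$ is the last step of its window $B$. In that case it is $\sigma_5'm(\kappa(\bar E_B)-\bar E_B)\le0$.

In every stage, $-g\le\partial_tF^\circ\le-1/512+C(g+r^{-4})$. This proves the claim. $\square$

### Splitting the objective into samples

The terms $E_s$ depend on the signal and must be masked by noise. Replacing $\mu_s$ by a vector of norm about $R$ would make the smoothness constant too large. The tensor encoding avoids this.

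For $W\ne0$, let $\Pi_W$ be the orthogonal projector onto $(W^\perp)^{\otimes(p-1)}$, and put $A_W=I_W\Pi_W$.

**Lemma 2.** *We have $\|A_W\|\le\|W\|/\sqrt p$. If $\|W_1\|,\dots,\|W_N\|\ge R/2$ and $\Sigma=\|\frac1N\sum_iW_iW_i^\top\|$, then*

$$\Big\|\frac1N\sum_i(I_{W_i}-A_{W_i})\Big\|\le\frac{2\Sigma\sqrt p}R .$$

*Proof.* The $p$ insertions of $W$ into a tensor from $(W^\perp)^{\otimes(p-1)}$ are mutually orthogonal. This gives the first bound.

Let $y^+$ and $y^-$ be unit tensors. The adjoint $I_W^*$ averages the contractions with $W$ over the slots. By convexity,

$$\frac1N\sum_i\|I_{W_i}^*y^+\|^2\le\Sigma .$$

The projectors onto $W$ in different slots commute, so $1-\Pi_W$ is dominated by their sum. Therefore

$$\frac1N\sum_i\|(1-\Pi_{W_i})y^-\|^2\le\frac{4p\Sigma}{R^2}.$$

Apply Cauchy–Schwarz to $\frac1N\sum_i\langle I_{W_i}^*y^+,(1-\Pi_{W_i})y^-\rangle$. $\square$

Omitting the superscript $(k)$, define $W_{i,s}=\nu_s+R\zeta_{i,s}$ and

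$$Y_i(t,w)=\chi_m(w)\Big(\nu(t)+\frac\Lambda m\omega_i(t)\Big)+\Lambda\sum_{j=3}^{10}r^j\chi_{r^j}(w)\sum_z\chi\Big(\frac{t-z}{r^j}\Big)\Big(\xi_{i,j,z}+\frac{t-z}{r^j}\xi'_{i,j,z}\Big).\tag{4}$$

The loss $f_i^{(k)}$ is obtained from (3) by three changes. None of them is applied to the storage term.

1. Expand the square in each $E_{s'}$. Replace $\|\mu_{s'}\|^2$ and $\|\mu(t)\|^2$ by their expectations.
2. Replace each $\langle\mu_{s'},a_{s'}\rangle$ by $\sqrt K\langle y_{s'}^+,A_{W_{i,s'}^{(k)}}y_{s'}^-\rangle$.
3. Replace $\chi_m(w)\langle\mu(t),w\rangle$ by $\sqrt K\langle Y_i^{(k)}(t,w),w\rangle$.

Let $F$ be the average of these losses.

**Lemma 3.** *For a regular realization, every $\nabla f_i^{(k)}$ is $C\sqrt K\Lambda$-Lipschitz. Moreover, $\|\nabla F-\nabla F^\circ\|\le C/r$ and $|F-F^\circ|\le Cr^3$ everywhere.*

*Proof.* We first bound the smoothness of the terms shared by all samples. The first two derivatives of $\phi$ are bounded by $Cp$ and $Cp^2$. The function $(u,\varrho)\mapsto(\|u\|-\varrho)_+^2$ has a $C$-Lipschitz gradient on $\varrho\ge0$. So the terms containing $P_s$ and $G_s$ are $Cp^2$-smooth.

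At most $m$ of the weights $\gamma_{s'}$ are nonzero at a time. Different windows use disjoint registers, and $\sum_B(|d_B'|+|d_B''|)\le C$. So the other shared terms are $Cm$-smooth. Both constants are at most $C\Lambda$.

By Lemma 2, the terms from change 2 have smoothness at most $Cm\sqrt KR/\sqrt p=C\sqrt K\Lambda$.

For change 3, the first part of $\langle Y_i,w\rangle$ is $Cm(1+\Lambda/m)$-smooth. Every other summand has the form $\Lambda r^{2j}\psi((t-z)/r^j,w/r^j)$, where $\psi$ and its first two derivatives are bounded by $C$. Only a bounded number of summands are nonzero at any point. This proves the smoothness claim.

Now compare $F$ with $F^\circ$. Change 1 alters values and gradients by at most $Cmr^{-4}$.

For change 2, fix a step $s$. Regularity gives

$$\Big\|\frac{\sqrt K}N\sum_{k,i}W_{i,s}^{(k)}-\mu_s\Big\|\le2r^{-4},\qquad\Big\|\frac1N\sum_{k,i}W^{(k)}_{i,s}W^{(k)\top}_{i,s}\Big\|\le\frac4K+\frac{4R^2}N\le\frac8K .$$

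By Lemma 2, the average of $\sqrt KA_{W_{i,s}^{(k)}}$ is within $Cr^{-4}$ of $I_{\mu_s}$. So change 2 also alters values and gradients by at most $Cmr^{-4}=C/r$.

In change 3, the signal averages exactly to $\mu(t)$. Each noise vector, multiplied by $\sqrt K$, averages to a vector of norm at most $2/\sqrt n$. The gradient error is at most $C\Lambda r^{10}/\sqrt n=Cr^{-7}$. The value error is at most $C\Lambda r^{20}/\sqrt n=Cr^3$. $\square$

### What the queries reveal

Call a step $s$ *interior* if all steps within distance $r$ of it lie in its window. Fix such a step, its window $B$, a worker $k$, and a finite list of queries to that worker.

Let $U_j$ be the arc of radius $3r^j$ around $s$. A query is *in* $U_j$ if its clock is, and it is *near* if its clock is within $2r$ of $s$. Queries *collide* if they drew the same index.

Let $\bar\varphi$ be the interpolation of the sequence $s'\mapsto\varphi(s'-s)$. It takes values in $[0,1]$, vanishes at distance more than $2r$ from $s$, and satisfies

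$$|\bar\varphi'(t)|\le\frac C{J(1+|t-s|)},\qquad|\bar\varphi(t)-\varphi(t-s)|\le\frac2J.\tag{5}$$

For two queries in $U_3$ with clocks $t_1,t_2$, let $\delta=(\bar\varphi(t_1)-\bar\varphi(t_2))/(t_1-t_2)$, with $\delta=0$ if $t_1=t_2$. Let $M_j$ count the colliding pairs with one query near and the other in $U_{j+1}$. Define

$$\begin{aligned}Z_{s,k}={}&\frac{2r}{R^2}\#\{\text{queries in }U_3\}+\frac{\#\{\text{near queries}\}}{\Lambda^2r^{20}}+\sum_{j=3}^9\frac{2M_j}{\Lambda^2r^{2j}}\\&+\frac{2rm^2}{\Lambda^2}\#\{\text{colliding triples in }U_3\}+\frac3{\Lambda^2}\sum_{\text{colliding pairs in }U_3}\delta^2.\end{aligned}\tag{6}$$

This quantity can only increase when queries are added. It bounds the cost of hiding a change of $\nu_s^{(k)}$ in the noise.

**Lemma 4.** *There are real coefficients $q=(q_\iota)$, indexed by the basic vectors of worker $k$, with $\|q\|^2\le1+Z_{s,k}$ and the following property. For every $u\in\mathbb R^D$, adding $q_\iota u$ to each basic vector $\iota$*

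- *adds $u$ to $\nu_s^{(k)}$ and leaves $\theta_{s'}^{(k)}$ unchanged for $s'\notin B$;*
- *leaves unchanged, for every listed query, both $Y_i^{(k)}(t,w)$ and all $W^{(k)}_{i,s'}$ with $s'$ in the window of $t$.*

*Proof.* Give $\theta_{s'}$ the coefficient $\Gamma_{ss'}$ for $s'\in B$. The sum of squares, which we call the cost, is $1$. This adds $\varphi(s'-s)u$ to $\nu_{s'}$ and $\bar\varphi(t)u$ to $\nu(t)$.

We cancel the effect separately for each index $i$. Call the queries that drew $i$ its *visits*. Note that $\sum_{s'}\varphi(s'-s)^2\le2r$.

If $i$ has a visit in $U_3\supset B$, give $\zeta_{i,s'}$ the coefficient $-\varphi(s'-s)/R$. This keeps every $W_{i,s'}$ fixed and costs at most $2r/R^2$.

If $i$ has no near visit, its observed values of $Y_i$ are already unchanged. Otherwise, let $z_j$ be a grid point of level $j$ nearest to $s$. The bump $\chi((t-z_j)/r^j)$ equals $1$ at near clocks and vanishes outside $U_j$. There are three cases.

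*One visit in $U_3$.* Let it be at $(t,w)$, and let $j\le10$ be maximal such that $U_j$ contains no other visit. Give $\xi_{i,j,z_j}$ the coefficient

$$-\frac{\chi_m(w)\bar\varphi(t)}{\chi_{r^j}(w)\Lambda r^j},$$

read as zero if $\chi_m(w)=0$. Since $\chi_m\le\chi_{r^j}$, the cost is at most $(\Lambda r^j)^{-2}$. It is covered by the second term of (6) if $j=10$, and by the third term otherwise.

*Two visits in $U_3$.* Let $l$ be the affine function of slope $\delta$ that agrees with $\bar\varphi$ at both clocks. Give $\xi_{i,3,z_3}$ and $\xi'_{i,3,z_3}$ the coefficients $-l(z_3)/(\Lambda m)$ and $-\delta/\Lambda$. The total change in $Y_i$ is

$$\chi_m(w)\Big(\bar\varphi(t)-\chi\Big(\frac{t-z_3}m\Big)l(t)\Big)u,$$

which vanishes at every visit. One visit is near, so $|l(z_3)|\le1+m|\delta|$. The cost is at most $(2/m^2+3\delta^2)/\Lambda^2$, which is covered by the third and fifth terms.

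*At least three visits in $U_3$.* Give $\omega_{i,s'}$ the coefficient $-m\varphi(s'-s)/\Lambda$. This keeps $Y_i$ fixed everywhere. The cost is at most $2rm^2/\Lambda^2$, which is covered by the fourth term. $\square$

For a complete run of a method, put $X_{s,k}=\min\{1,Z_{s,k}\}$ if $s$ is interior, and $X_{s,k}=1$ otherwise.

**Lemma 5.** *Let $0<\alpha\le1$ and $\beta=\alpha\Lambda\sqrt{nJ}$. If a one-gradient method makes at most $Q\le\alpha K\beta S$ queries, then*

$$\mathbb E\,\frac1{KS}\sum_{s,k}X_{s,k}\le C\alpha+\frac{CJ^{3/2}}r .$$

*Proof.* Call $(s,k)$ *sparse* if, for every $u\ge1$, at most $\beta u$ queries to worker $k$ have clocks within distance $u$ of $s$.

Suppose worker $k$ receives $Q_k$ queries. Each nonsparse step is the center of an arc of radius $u\ge1$ that contains more than $\beta u$ of their clocks. By Vitali's covering lemma, these steps are covered by the threefold enlargements of disjoint such arcs. Each enlargement contains at most $7u$ integers. So at most $7Q_k/\beta$ steps are nonsparse for worker $k$.

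The fraction of nonsparse pairs $(s,k)$ is therefore at most $7\alpha$. The fraction of noninterior steps is at most $2r/m$.

Fix an interior $s$ and a worker $k$. Keep the queries to $k$ only until one of them would violate sparsity. Let $Z^*$ be (6) for the kept queries. Then $Z^*=Z_{s,k}$ whenever $(s,k)$ is sparse, so it suffices to bound $\mathbb EZ^*$.

The clock of a query, and whether it is kept, are determined before its index is drawn. For any weight that depends only on clocks, the expected sum over kept colliding pairs is thus $1/n$ times the expected sum over all kept pairs. Conditioning on the past of the last query of a triple bounds the expected number of kept colliding triples in $U_3$ by $(3\beta m)^3/n^2$.

We have

$$\frac{\beta^2}{n\Lambda^2}=\alpha^2J,\qquad\frac\beta n=\alpha\sqrt J\,r^{-17},\qquad\frac\beta{\Lambda^2}=\alpha\sqrt J\,r^{17}.$$

At most $2\beta r$ kept queries are near, and at most $3\beta r^j$ are in $U_j$. Hence the first four terms of $Z^*$ have expectations at most

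$$C\sqrt J\,r^{-5},\qquad C\sqrt J\,r^{-2},\qquad CJ/r,\qquad CJ^{3/2}/r .$$

For the fifth term, write $\varrho_a=1+|t_a-s|$ and assume $\varrho_1\le\varrho_2$. Then

$$|\delta|\le\frac{C\,(1+\ln(\varrho_2/\varrho_1))}{J\varrho_2}.$$

If $|t_1-t_2|\le\varrho_2/2$, this follows from the first bound in (5). Otherwise it follows from the second bound and the definition of $\varphi$.

The shell $\varrho\in[2^a,2^{a+1})$ contains at most $2^{a+1}\beta$ kept queries, and $U_3$ meets at most $CJ$ shells. Summing over all kept pairs in $U_3$ gives

$$\sum\delta^2\le\frac{C\beta^2}{J^2}\sum_{0\le a\le a'\le CJ}2^{a-a'}(2+a'-a)^2\le\frac{C\beta^2}J .$$

So the fifth term has expectation at most $C\beta^2/(n\Lambda^2J)=C\alpha^2$. $\square$

**Lemma 6.** *Fix $n,K,S,Q$. For all sufficiently large $D$ and every method making at most $Q$ queries, the following holds with probability at least $0.99$. Every window $B$ that is solved at $\hat x$ satisfies*

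$$\frac1{Km}\sum_{s\in B}\sum_kX_{s,k}\ge\frac49 .$$

*Proof.* Treat $\hat x$ as a final, unanswered query. Fix $B$. Consider a modified run, with the same basic vectors, seed, and index draws, in which $\kappa(\bar E_B)$ is replaced by the constant $1/128$. The two runs make the same queries up to and including the first query at which $B$ is solved.

In the modified run, reveal all $\theta^{(k)}_{s'}$ with $s'\notin B$ at the start. At each query, reveal

- the vector $Y_i^{(k)}(t,w)$;
- the vectors $W_{i,s'}^{(k)}$ for $s'$ in the window of $t$;
- the inner product of $w$ with every basic vector.

These data determine the returned value and gradient. Given the seed and the index draws, each item is a linear measurement of the basic vectors, chosen as a function of earlier measurements. By induction, the conditional law of the basic vectors is Gaussian. Its covariance is $1/D$ times the projector onto the common kernel of the measurements.

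Consider the moment before some query, and compute $Z_{s,k}$ from the earlier queries. Let $\Pi$ project onto the orthogonal complement of their $w$-components. It has rank at least $D-Q$.

For an interior $s\in B$, Lemma 4 shows that the kernel contains $q^{(k)}\otimes u$ for every worker $k$ and every $u$ in the range of $\Pi$. The vectors $q^{(k)}$ have disjoint supports, and each of these shifts adds $u/\sqrt K$ to $\mu_s$. Therefore the conditional covariance of $\mu_s$ dominates

$$\frac{v_s}D\,\Pi,\qquad\text{where}\quad v_s=\frac1K\sum_k\frac1{1+Z_{s,k}} .$$

Put $v_s=0$ for noninterior steps.

Let $\mu_s^*$ consist of the first $D$ coordinates of $\sqrt2a_s$ at the upcoming query. It is determined by the past. A noncentral chi-square variable stochastically dominates a central one, so $\|\mu_s^*-\mu_s\|^2$ conditionally dominates $(v_s/D)\chi^2_{D-Q}$.

Take a union bound over the $S(Q+1)$ pairs of a step and a query, each in the modified run of its own window. For large $D$, with probability at least $0.99$, all of them satisfy $\|\mu_s^*-\mu_s\|^2\ge0.9\,v_s$.

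On this event, suppose that $B$ is solved at $\hat x$, and take the first query at which it is solved. There $\frac1m\sum_{s\in B}\|\mu^*_s-\mu_s\|^2\le1/2$. Hence $\frac1m\sum_{s\in B}v_s\le5/9$. Up to that query the two runs agree, and $Z_{s,k}$ only increases afterwards. So $v_s\ge1-\frac1K\sum_kX_{s,k}$, and the claim follows. $\square$

### Proof of Theorem 1

Choose a small absolute $\alpha$, and then $n_0$, so that the bound in Lemma 5 is at most $0.01$. Let $Q=\lfloor\alpha K\beta S\rfloor$. Choose $D$ so that Lemma 6 applies and regularity has probability at least $0.99$.

On the event of Lemma 6, solving more than half of the windows forces $\frac1{KS}\sum_{s,k}X_{s,k}\ge2/9$. By Markov's inequality this has probability at most $0.045$. So, with probability at least $0.9$, the realization is regular and at least half of the windows are unsolved at $\hat x$. Lemmas 1 and 3 then give $\|\nabla F(\hat x)\|>c_0$. By averaging, some fixed regular realization has this property with probability at least $0.9$.

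Its losses are $\ell$-smooth with $\ell=C\sqrt K\Lambda$, and its initial gap is at most $S+Cr^3\le2S$. Replace each loss $f$ by

$$x\mapsto\frac{\ell\epsilon^2}{Lc_0^2}\,f\Big(\frac{Lc_0}{\ell\epsilon}x\Big).$$

A method for the rescaled losses is equivalent to one for the original losses. The new losses are $L$-smooth, the threshold $c_0$ becomes $\epsilon$, and the gap is at most $\Delta$ if $S\le c_0^2T/(2\ell)$.

Since $T\ge\sqrt{Kn}$, we have $T/\ell\ge r^{17}/C$. The largest admissible multiple $S$ of $8r^{10}$ thus satisfies $S\ge cT/(\sqrt K\Lambda)$. Consequently

$$Q\ge c\,K\Lambda\sqrt{nJ}\cdot\frac T{\sqrt K\Lambda}\ge c'\sqrt{Kn\log n}\;T.\qquad\square$$

### Proof of Theorem 2

**Lemma 7.** *At every iteration of Algorithm 1, $\mathbb E\|v_t-\nabla F(x_t)\|^2\le9L^2\eta^2$.*

*Proof.* At the start of an epoch, let $\Phi=\frac1N\sum_i\|\nabla f_i(x_0)-g_i\|^2$. The anchor $u$ is conditionally unbiased with variance at most $\Phi/N$. A table entry survives step 1 with probability at most $1/e$, and the epoch moves the iterate by at most $\eta\tau$. Thus

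$$\mathbb E\Phi_{\rm next}\le\tfrac34\mathbb E\Phi+2(L\eta\tau)^2 .$$

Initially $\Phi=0$, so $\mathbb E\Phi\le8(L\eta\tau)^2$ in every epoch. Since $\tau^2\le N$, the anchor has mean squared error at most $8L^2\eta^2$.

The counts $\pi(i,l,t)$ are independent Poisson variables with means $b2^{-l}/N$. Reveal the probes in order. With each probe $(i,l,t)$, reveal the counts $\pi(i,l,\cdot)$. Each pair $(i,l)$ belongs to at most one probe, and the iterates depend only on counts already revealed. The counts of a new probe are therefore independent of the past.

Let $\bar g_I$ be the average of $\nabla F(x_t)$ over $t\in I$. The summand of a probe in (2) has conditional mean $\nabla F(x_t)-\bar g_{I'}$. Follow the parents of $\{t\}$ until a negative block is reached. This visits at most $h$ nonnegative blocks, and they are disjoint. Hence $v_t-\nabla F(x_t)$ is the anchor error plus a sum of martingale differences.

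A block $I$ and its parent lie in an interval of length $4|I|$. So every gradient difference in (2) has norm at most $4L\eta|I|$. The total count $\sum_{t'\in I'}\pi(i,l,t')$ is Poisson with mean $b|I'|2^{-l}/N$. An epoch has at most $N$ probes, so every probe satisfies

$$\mathbb E2^l\le2(1+1/N)^N\le2e .$$

Using $b|I|\le N$ and $b\ge N/(2\tau)$, the variance contributed by $I$ is at most

$$\frac{(4L\eta|I|)^2}{b|I|}\Big(1+\frac{eN}{b|I|}\Big)\le\frac{64L^2\eta^2N}{b^2}\le\frac{256L^2\eta^2\tau^2}N .$$

Since $256h\tau^2\le N$, all blocks together contribute at most $L^2\eta^2$. $\square$

By smoothness, each normalized step satisfies

$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|v_t-\nabla F(x_t)\|+\tfrac L2\eta^2 .$$

Summing over the iterations and applying Lemma 7 gives

$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\eta\lceil26T\rceil}+6.5L\eta\le\epsilon .$$

Initialization takes at most $N(1+\ln N)$ queries in expectation, and each epoch takes at most $4N$. The maximality of $h$ gives $\tau\ge c\sqrt{N/\log N}$. This proves the query bound.

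Every gradient difference involves a single sample, so $v_t$ is a sum of vectors that the workers compute locally. One summation and one broadcast over a breadth-first spanning tree complete an iteration. $\square$

## Conclusion

In high dimension, for large $n\ge K$ and small $\epsilon$, finding a stationary point of (1) with one gradient per random sample takes $\Theta(\sqrt{Kn\log n}\,L\Delta/\epsilon^2)$ queries. Stored gradients recover the benefit of a second evaluation up to a factor $\sqrt{\log n}$, and no method can remove that factor. It remains open whether the separation holds in polynomial dimension, and whether $\log N$ in Theorem 2 can be replaced by $\log n$ when $K$ is superpolynomial in $n$.
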